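# A Dimension-Free Bernstein Inequality for Clipped Distances to Subspaces, with Application to Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an i.i.d. sample from an arbitrary distribution on a separable Hilbert space describes the distance from a new point to a $d$-dimensional subspace. We prove that the squared distance, clipped at any level, satisfies Bernstein's inequality simultaneously for all subspaces and all levels, with a complexity term of order $d/n$. The bound contains no logarithm, and it needs no boundedness, moment or eigengap assumption. For kernel PCA it gives a multiplicative guarantee. Outside an event of probability $\delta\ge Cd/n$, the mean reconstruction error of a new point is at most $1+Cd/(\delta n)$ times the optimal error, however small that error is. For $Cd/n\le\delta\le c\sqrt{d/n}$, no algorithm improves the order $d/(\delta n)$ in the worst case.

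## 1 Introduction

Kernel Principal Component Analysis (kernel-PCA) [16] fits a $d$-dimensional subspace to $n$ points of a feature space whose dimension is usually infinite. The basic statistical question is whether a subspace that is close to the sample is also close to new data.

Shawe-Taylor, Williams, Cristianini and Kandola [17] and Zwald, Bousquet and Blanchard [18] answered this question for kernels bounded by a constant $M$. The reconstruction errors on the sample and on the population differ by $O(M\sqrt{d/n})$, and [18] obtains faster rates from a gap in the spectrum.

These guarantees are additive, and they never go below $M/n$. Yet kernel-PCA is most useful when the spectrum decays quickly. If the optimal error is $e^{-cd}$, a term $M/n$ dominates it once $d$ is of order $\log n$. Multiplicative guarantees are known for sub-Gaussian features [12, 15], but this hypothesis is hard to verify for a kernel and often fails.

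We show that a multiplicative theory holds for every kernel and every distribution, provided that a small fraction of the data may be set aside. It rests on one fact. As far as Bernstein's inequality is concerned, the functions
$$x\mapsto\min\{\operatorname{dist}^2(x,V),\,t\},\qquad \dim V\le d,\quad t>0,$$
behave like a finite class with $e^{O(d)}$ elements.

The usual tools do not give this. The tubes $\{\operatorname{dist}(\cdot,V)\le s\}$ have infinite VC dimension already for $d=1$. Viewing the squared distance as a linear function of the projector, as in [18], costs the squared norm of the data, which may be arbitrarily large compared with $t$.

Our proof attaches to each tube one of $e^{O(d)}$ ellipsoids, which contains almost all the sample points of the tube. Inside the ellipsoid we use a Gaussian change of measure. The contribution of the other points is at most a small fraction of the complexity that we are bounding, so it can be absorbed.

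Section 2 fixes the notation. Section 3 states the main inequality and its consequences for Gram matrices, and Section 4 treats kernel-PCA. The longer proofs are in the appendices.

## 2 Preliminaries

The letters $C,c$ denote positive universal constants that may change from line to line. We write $a\wedge b=\min(a,b)$, and $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs.

### 2.1 Background Material on Rademacher Averages

For a bounded set $T\subset\mathbb R^n$, let $\operatorname{Rad}(T)=\mathbb E\sup_{u\in T}\sum_i\varepsilon_iu_i$. We use three standard facts, all found in [3].

**(F1) Contraction.** Applying an $L$-Lipschitz function to each coordinate multiplies $\operatorname{Rad}(T)$ by at most $L$.

**(F2) Concentration.** If $T$ lies in the centered Euclidean ball of radius $\sigma$, then $\sup_{u\in T}\sum_i\varepsilon_iu_i\le\operatorname{Rad}(T)+\sigma\sqrt{8\xi}$ with probability at least $1-e^{-\xi}$. Hence, for $N$ such sets,
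$$\operatorname{Rad}(T_1\cup\dots\cup T_N)\le\max_j\operatorname{Rad}(T_j)+C\sigma\sqrt{\log N}.$$

**(F3) Change of measure.** For probability measures $\nu,\pi$ and bounded $h$, one has $\int h\,d\nu\le \mathrm{KL}(\nu\|\pi)+\log\int e^h\,d\pi$.

### 2.2 Assumptions and Basic Facts

Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H_k$, and put $\varphi_x=k(x,\cdot)$.

**Assumption 1.** The space $\mathcal H_k$ is separable and each $k(x,\cdot)$ is measurable.

This is our only standing assumption. For an integer $d\ge1$, let $\mathcal V_d$ be the set of subspaces of dimension at most $d$, and let $\Pi_V$ be the orthogonal projector on $V$. We work with the larger set of self-adjoint operators
$$\mathcal W_d=\{W:\ 0\preceq W\preceq I,\ \operatorname{tr}W\le d\}$$
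and the *residuals* $f_W(x)=\langle\varphi_x,(I-W)\varphi_x\rangle$. For $W=\Pi_V$ this is $f_V(x)=\operatorname{dist}^2(\varphi_x,V)$. Other choices of $W$ give soft spectral filters and Gaussian process posterior variances. The set $\mathcal W_d$ is separable in trace norm, so the suprema below are measurable.

Eigenvalues are listed in non-increasing order. By Fan's theorem, $\operatorname{tr}((I-W)B)\ge\sum_{j>d}\lambda_j(B)$ for $W\in\mathcal W_d$ and trace-class $B\succeq0$. For the normalized Gram matrix $K_{1,n}=(k(X_i,X_j)/n)_{i,j}$ one has (see [18])
$$\min_{V\in\mathcal V_d}P_nf_V=\sum_{j>d}\lambda_j(K_{1,n}).$$
We put $R^*=\inf_{V\in\mathcal V_d}Pf_V\in[0,\infty]$. If $\mathbb Ek(X,X)<\infty$, then $R^*=\sum_{j>d}\lambda_j(K_1)$, where $K_1$ is the kernel integral operator.

For a probability measure $\mu$, a function $f\ge0$ and $\delta\ge0$, the *trimmed mean* is
$$\mu^\delta f=\sup_{t>0}\{\mu(f\wedge t)-\delta t\}. \tag{1}$$
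For $\delta\le1$ it equals the integral of the quantile function of $f$ over $[0,1-\delta]$. In other words, it is the integral of $f$ after the largest values, of total mass $\delta$, have been discarded. In particular $\mu^0f=\mu f$.

## 3 General Results on Residuals and Gram Matrices

Our main result is the following inequality, proved in Appendices A and B.

**Theorem 1.** *There is a universal constant $C_0$ such that the following holds under Assumption 1. Fix $\alpha\in(0,1]$ and $\xi>0$, and put*
$$r=C_0\,\frac{d+\xi}{n}.$$
*With probability at least $1-e^{-\xi}$, for all $W\in\mathcal W_d$ and all $t>0$, the function $F=f_W\wedge t$ satisfies*
$$|PF-P_nF|\le\frac{\alpha}{t}\min\{PF^2,P_nF^2\}+\frac{rt}{\alpha}. \tag{2}$$

For one fixed $F$, Bernstein's inequality gives a bound of this form with $1+\xi$ in place of $d+\xi$. A union bound makes (2) uniform in $d$ at the cost of a constant. It makes (2) uniform in $\alpha$ at the cost of adding a term of order $\log\log n$ to $\xi$. The theorem also holds for affine subspaces (see Appendix B).

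We keep the notation $r$ throughout.

### 3.1 Global Approach

Taking $\alpha=\sqrt r$ in (2) gives
$$|PF-P_nF|\le2t\sqrt r, \tag{3}$$
a bound that is trivial when $r>1$. Since (3) holds at all levels $t$, it controls the whole distribution of the residual.

**Corollary 1.** *With probability at least $1-e^{-\xi}$, for all $W\in\mathcal W_d$, $t>0$ and $\gamma\in(0,1]$,*
$$P\big(f_W>(1+\gamma)t\big)\le P_n(f_W>t)+6\sqrt r/\gamma,$$
*and the same holds with $P$ and $P_n$ exchanged.*

*Proof.* The function $[f_W\wedge(1+\gamma)t-f_W\wedge t]/(\gamma t)$ lies between the two indicators. Apply (3) to both terms. ∎

This bounds the false alarm rate of novelty detection by kernel-PCA [9], even when the subspace and the threshold are both fitted to the sample.

A margin $\gamma$ of order $\sqrt{d/n}$ is necessary. Let $d\le n$, $N=\lceil2n/d\rceil$ and $\gamma=N^{-1/2}$. Take orthonormal vectors $e_{ji}$, and let $P$ be uniform on the points $e_{j0}+e_{ji}$ with $j\le d$ and $1\le i\le N$. Given signs $\sigma_{ji}$, let $V$ be spanned by the $d$ vectors $e_{j0}+\gamma\sum_i\sigma_{ji}e_{ji}$. The residuals are $2-(1+\gamma\sigma_{ji})^2/2$. Choose the sign $+$ exactly on the sample, and let $t$ be the smaller residual. Then $P_n(f_V>t)=0$, whereas $P(f_V>(1+\gamma)t)\ge1/2$.

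The rate $\sqrt{d/n}$ also extends to losses that are not quadratic.

**Theorem 2.** *Let $L:[0,\infty)\to\mathbb R$ be continuous, with Lipschitz constant $L_j$ on $[2^{j-1},2^j]$, and suppose that $|L|:=\sum_{j\in\mathbb Z}2^jL_j$ is finite. Then*
$$\mathbb E\sup_{V\in\mathcal V_d}\big|(P-P_n)\,L(\sqrt{f_V})\big|\le C\,|L|\sqrt{d/n}.$$

This covers the Tukey and Welsch losses for every kernel. If $k(x,x)\le M$, we may take $L$ constant beyond $\sqrt M$. The theorem then gives $C\sqrt{Md/n}$ for every 1-Lipschitz loss, including the unsquared distance.

### 3.2 Local Approach

We now make use of the second moment in (2). For $r\le\delta\le1$, put
$$\omega=\begin{cases}r/\delta&\text{if }\delta<2\sqrt r,\\ 0&\text{if }\delta\ge2\sqrt r.\end{cases} \tag{4}$$

**Corollary 2.** *Fix $\delta\in[r,1]$. With probability at least $1-e^{-\xi}$, for all $W\in\mathcal W_d$ and $\delta'\ge0$,*
$$P^{\delta+2\delta'}f_W\le(1+\omega)P_n^{\delta'}f_W\qquad\text{and}\qquad P_n^{\delta+2\delta'}f_W\le(1+\omega)P^{\delta'}f_W .$$

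*Proof.* If $\delta<2\sqrt r$, take $\alpha=r/\delta$ in (2) and use $F^2\le tF$. Otherwise use (3). In both cases $PF-\delta t\le(1+\omega)P_nF$, and likewise with the measures exchanged. Subtract $2\delta't$ on the left and the smaller quantity $(1+\omega)\delta't$ on the right, then take the supremum over $t$. ∎

**Corollary 3.** *With probability at least $1-e^{-\xi}$, for all $W\in\mathcal W_d$,*
$$Pf_W\le P_nf_W+\sqrt{5r\,Pf_W^2}. \tag{5}$$
*If moreover $Pf_V^2\le\kappa(Pf_V)^2<\infty$ for all $V\in\mathcal V_d$, then on the same event*
$$\sum_{j>d}\lambda_j(K_{1,n})\ge\big(1-\sqrt{5\kappa r}\big)\sum_{j>d}\lambda_j(K_1).$$

*Proof.* Use $f\le f\wedge t+f^2/(4t)$ and (2) with $\alpha=1$. This gives $Pf_W\le P_nf_W+5Pf_W^2/(4t)+rt$, and we optimize $t$ separately for each $W$. For the second claim, apply (5) to the minimizer of $P_nf_V$. ∎

The global excess risk bound of [18] involves $\mathbb Ek^2(X,X)$ and $M$. In (5) the first is replaced by the second moment of the residual of the subspace at hand, and the second has disappeared.

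## 4 Application to Kernel-PCA

Kernel-PCA returns a minimizer $V_n$ of $P_nf_V$ over $\mathcal V_d$, with ties broken measurably. We write $R(V)=Pf_V$ and $R^\delta(V)=P^\delta f_V$.

### 4.1 Bound on the Reconstruction Error

Corollary 2 with $\delta'=0$ gives a bound in terms of the Gram spectrum alone. For fixed $\delta\in[r,1]$, with probability at least $1-e^{-\xi}$,
$$R^\delta(V_n)\le(1+\omega)\sum_{j>d}\lambda_j(K_{1,n}).$$
For example, on all but a fraction $r$ of the population, the reconstruction error is at most twice the training error.

Since Corollary 2 is uniform and two-sided, it also applies to robust versions of the algorithm.

**Theorem 3.** *Fix $\delta\in[r,1]$. Let an adversary inspect the sample and replace at most $\delta n$ of its points. Let $\tilde P_n$ be the resulting empirical measure, and let $\tilde V$ minimize $\tilde P_n^{4\delta}f_V$ over $\mathcal V_d$. With probability at least $1-e^{-\xi}$,*
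$$R^{11\delta}(\tilde V)\le(1+\omega)^2\inf_{V\in\mathcal V_d}R^\delta(V).$$

*Proof.* We have $|\tilde P_nF-P_nF|\le\delta t$. By (1), for every $V$,
$$P_n^{5\delta}f_{\tilde V}\le\tilde P_n^{4\delta}f_{\tilde V}\le\tilde P_n^{4\delta}f_V\le P_n^{3\delta}f_V.$$
Apply Corollary 2 at both ends. ∎

### 4.2 Relative Bound

For an algorithm with output $\hat V\in\mathcal V_d$, let $\mathcal R^\delta(\hat V)$ be the $\delta$-trimmed mean of $f_{\hat V}(X)$ under the joint law of $\hat V$ and a new point $X$.

**Theorem 4.** *Let $r=C_0(d+1)/n$ and $\delta\in[r,1]$, and define $\omega$ by (4). Under Assumption 1, ordinary kernel-PCA satisfies*
$$\mathcal R^\delta(V_n)\le(1+\omega)R^*.$$

*Proof.* Let $\Delta=\sup_{W,t}[PF-(1+\omega)P_nF]/t$. Apply Theorem 1 with $\alpha=r/\delta$ or $\alpha=\sqrt r$, according to the case in (4). Integrating the tail over $\xi$ with this $\alpha$ fixed gives $\mathbb E\Delta\le\delta$. Also, $\mathbb E\,P_nf_{V_n}\le R^*$ because $V_n$ is a minimizer. Hence
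$$\mathbb E[f_{V_n}(X)\wedge t]-\delta t\le(1+\omega)R^*\qquad\text{for every }t>0.\qquad∎$$

The trade-off between $\delta$ and $\omega$ is optimal up to constants.

**Theorem 5.** *Let $d\le n$, and consider the linear kernel on the unit ball of $\ell^2$. For every algorithm $\hat V$:*

*(i) if $\delta<d/(8n)$, some distribution has $R^*=0$ and $\mathcal R^\delta(\hat V)>0$;*

*(ii) if $d/(24n)\le\delta\le\frac1{20}\sqrt{d/n}$, some distribution has $R^*>0$ and*
$$\mathcal R^\delta(\hat V)\ge\Big(1+\frac{d}{192\,\delta n}\Big)R^*.$$

There are thus three regimes. When $\delta$ is below order $d/n$, no multiplicative guarantee is possible. Between the orders $d/n$ and $\sqrt{d/n}$, the minimax relative excess has order $d/(\delta n)$, and kernel-PCA attains it. Above order $\sqrt{d/n}$, there is no excess.

## 5 Discussion

The bounds of [17, 18], and those of Maurer and Pontil [11] for more general coding schemes, measure deviations on the scale of the norm of the data. For powers of the distance other than the square, Bucarelli et al. [4] obtain the rate $d/\sqrt n$ up to logarithms, for one subspace and data in the unit ball. Theorem 2 gives $\sqrt{d/n}$.

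Reiß and Wahl [15] and Milbradt and Wahl [12] prove relative bounds for sub-Gaussian data. The dimension-free covariance bounds for heavy tails in [1, 8] assume that the $L_4$ and $L_2$ norms of all linear forms are uniformly equivalent. Theorem 1 needs no such hypothesis, and each subspace is charged only for its own second moment. Mourtada, Vaškevičius and Zhivotovskiy [13] pursue a related aim in finite-dimensional regression, where they make no assumption on the covariates.

Several ingredients of the proof are borrowed. Ridge leverage scores with the regularization used below are due to Cohen, Musco and Musco [6]. The leave-one-out estimate and the refinement of scores by repeated sampling come from Cohen et al. [5]. Those papers approximate a given matrix by sampling with non-uniform probabilities. Here the sampling is only a device for counting ellipsoids.

Gaussian change of measure for truncated quadratic forms follows the PAC-Bayesian method of Catoni, as used in [8, 14]. Lemma 4 combines Dudley's random extraction argument [7] with the halving argument of Alon, Hanneke, Holzman and Moran [2]. Symmetrization with a quadratic offset follows [10]. To our knowledge, the count of $e^{O(d)}$ ellipsoids, the absorption argument and the resulting Theorems 1 and 6 are new.

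Our constants are not explicit. We do not recover the gap-dependent rates of [18], which concern differences of residuals. We also make no claim that the estimator of Theorem 3 can be computed efficiently.

## 6 Conclusion

Once distances are clipped, the $d$-dimensional subspaces of a separable Hilbert space have statistical complexity of order $d$, for every distribution and at all scales at once. As a result, a sample of size proportional to $d$ lets kernel-PCA come within a constant factor of the optimal error on most of the population, whatever the decay of the spectrum. It would be interesting to find the corresponding inequality for unions of subspaces.

## A Localized Rademacher Averages of Clipped Residuals

Fix vectors $x_1,\dots,x_n$ in a Hilbert space, with repetitions allowed. Let
$$\mathcal Q=\{b(I-W):b\ge0,\ W\in\mathcal W_d\},\qquad q_i=\langle x_i,Qx_i\rangle,\qquad\psi_i(Q)=q_i\wedge1,$$
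and let $\mathcal Q(m)=\{Q\in\mathcal Q:\sum_i\psi_i(Q)^2\le m\}$. For $A\subset[n]=\{1,\dots,n\}$ and $\mathcal S\subset\mathcal Q$, write
$$\operatorname{Rad}_A(\mathcal S)=\mathbb E\sup_{Q\in\mathcal S}\sum_{i\in A}\varepsilon_i\psi_i(Q).$$

**Theorem 6.** *For every $m\ge d$, $\operatorname{Rad}_{[n]}(\mathcal Q(m))\le C\sqrt{dm}$.*

Compressing $W$ to the span of the $x_i$ preserves the constraints on $W$ and the values $q_i$. We may therefore work in finite dimension.

### A.1 Ellipsoids

For $B\succeq0$, define
$$\tau(B)=\frac1d\sum_{j>d}\lambda_j(B),\qquad\bar B=B+\tau(B)I,\qquad\ell_B(x)=\inf\{s\ge0:x\otimes x\preceq s\bar B\}.$$
Thus $\ell_B(x)=\langle x,\bar B^+x\rangle$ on the range of $\bar B$, where $\bar B^+$ is the pseudo-inverse, and $\ell_B(x)=\infty$ elsewhere. The score $\ell_B(x)$ is non-increasing in $B$. The ellipsoid of $B$ is the set $\{\ell_B\le1\}$.

**Lemma 1.** *If $B\succeq\sum_iz_i\otimes z_i$, then $\sum_i[\ell_{B-z_i\otimes z_i}(z_i)\wedge1]\le8d$.*

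*Proof.* We have $\sum_i\ell_B(z_i)\le\operatorname{tr}(B\bar B^+)\le2d$, since the first $d$ eigenvalues contribute at most $d$, and so do the others. Let $z=z_i$, $s=\ell_B(z)$ and $B'=B-z\otimes z$. It suffices to show that $\ell_{B'}(z)\le4s$ when $s\le1/4$.

Let $\Pi$ project on the orthogonal complement of the first $d$ eigenvectors of $B'$. Fan's theorem gives $\operatorname{tr}\Pi B\ge d\tau(B)$. Therefore
$$\|\Pi z\|^2\le s\|\Pi\bar B\Pi\|\le s(\operatorname{tr}\Pi B+\tau(B))\le\tfrac12\operatorname{tr}\Pi B.$$
It follows that $d\tau(B')=\operatorname{tr}\Pi B-\|\Pi z\|^2\ge d\tau(B)/2$. Hence $\bar B'\succeq\bar B/2-z\otimes z\succeq\bar B/4$, which proves the claim. ∎

The next lemma handles the points inside a fixed ellipsoid.

**Lemma 2.** *Let $K\ge1$ and $B\succeq0$. Suppose that $\ell_i:=\ell_B(x_i)\le1$ for $i\in A$ and that $\sum_{i\in A}\ell_i^2\le Km$. Then*
$$\operatorname{Rad}_A\{Q\in\mathcal Q(m):\operatorname{tr}QB\le Kd\}\le C_K\sqrt{dm},$$
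*where $C_K$ depends only on $K$.*

*Proof.* For $i\in A$, write $x_i=\bar B^{1/2}y_i$ with $\|y_i\|^2=\ell_i$. Let $Q=b(I-W)$ belong to the class, and put $a=b\tau(B)$. Fan's theorem gives $ad\le\operatorname{tr}QB$, so $0\le a\le K$.

The operator $G=\bar B^{1/2}Q\bar B^{1/2}$ has the same eigenvalues as
$$Q^{1/2}\bar BQ^{1/2}=aI-aW+Q^{1/2}BQ^{1/2}.$$
Hence $G-aI$ has trace norm at most $2Kd$. Let $\Gamma=G+(K+1-a)I$, so that $\Gamma\succeq I$, and consider the Gaussian measures $\nu_Q=N(0,\Gamma)$ and $\pi=N(0,(K+1)I)$. The eigenvalues $\mu_j$ of $\Gamma/(K+1)$ are at least $1/(K+1)$. Therefore
$$\mathrm{KL}(\nu_Q\|\pi)=\frac12\sum_j(\mu_j-1-\log\mu_j)\le\frac{K+1}2\sum_j|\mu_j-1|\le Kd.$$

Put $h_i(\zeta)=\langle\zeta,y_i\rangle^2\wedge1$ and
$$v_i=\langle y_i,\Gamma y_i\rangle=q_i+(K+1-a)\ell_i.$$
Let $\Phi(v)=\mathbb E(vZ^2\wedge1)$ with $Z$ standard normal. Then
$$\int h_i\,d\nu_Q=\Phi(v_i),\qquad\sum_{i\in A}\int h_i^2\,d\nu_Q\le3\sum_{i\in A}(v_i\wedge1)^2\le C_Km.$$

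Apply (F3) to $h=\theta\sum_A\varepsilon_ih_i-\frac{\theta^2}2\sum_Ah_i^2$. The term $\log\int e^hd\pi$ does not depend on $Q$. Its expectation is at most zero, by Jensen's inequality and $\cosh u\le e^{u^2/2}$. With $\theta=\sqrt{d/m}$ we obtain
$$\mathbb E\sup_Q\sum_{i\in A}\varepsilon_i\Phi(v_i)\le Kd/\theta+C_K\theta m\le C_K\sqrt{dm}.$$

The function $\Phi$ is increasing, and its derivative is bounded away from zero on $[0,K+2]$. By (F1), the same bound holds with $v_i\wedge(K+2)$ in place of $\Phi(v_i)$. Finally,
$$\psi_i=1\wedge\big[(v_i\wedge(K+2))-(K+1-a)\ell_i\big].$$
The last term in the bracket contributes at most $(K+1)\mathbb E|\sum_A\varepsilon_i\ell_i|\le(K+1)\sqrt{Km}$. A second use of (F1) concludes the proof. ∎

We now show that few ellipsoids are needed. Their number depends neither on $n/m$ nor on the magnitudes of the $x_i$.

**Lemma 3.** *Let $\eta\in(0,1)$, $K=304/\eta$ and $m\ge d/\eta$. Say that $B$ serves $Q$ if*
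$$\operatorname{tr}QB\le Kd,\qquad\sum_i(\ell_B(x_i)\wedge1)^2\le Km,\qquad\#\{i:\ell_B(x_i)>1,\ q_i\le2\}\le64\eta m.$$
*There is a random family $\mathcal B$ of at most $e^{Kd}$ positive semidefinite operators such that each fixed $Q\in\mathcal Q(m)$ is served by a member of $\mathcal B$ with probability at least $1/2$.*

*Proof.* Fix $Q\in\mathcal Q(m)$. Call $i$ *near* if $q_i\le2$, and *far* otherwise. At most $m$ indices are far, and $\sum_{\rm near}q_i^2\le4m$.

*Construction.* Let $p_j=2^{-j}d/(\eta m)\le1$, and choose $J\ge0$ with $p_Jn\le d$. Let the $U_{ij}$ be independent and uniform on $[0,1]$. Start from $B_{J+1}=0$. For $j=J,\dots,0$, put $w_{ij}=\ell_{B_{j+1}}(x_i)\wedge1$ and select the indices $i$ with $U_{ij}<p_jw_{ij}^2$. Ask whether each selected index is near or far, and set
$$B_j=B_{j+1}+\sum_{i\text{ selected and near}}\frac{x_i\otimes x_i}{w_{ij}}.$$
The output is $B_0$. We also write $w_{i,-1}=\ell_{B_0}(x_i)\wedge1$.

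*The scores.* Condition on the steps before step $j$. Let $B_j^{(i)}$ be $B_j$ without the term that $i$ may have contributed at step $j$. It is independent of $U_{ij}$, and $B_j^{(i)}\preceq B_j$. Lemma 1, with $z_i=x_i/\sqrt{w_{ij}}$, gives
$$8d\ge\mathbb E\sum_{\rm near}p_jw_{ij}\big[\ell_{B_j^{(i)}}(x_i)\wedge w_{ij}\big]\ge p_j\,\mathbb E\sum_{\rm near}w_{i,j-1}^2. \tag{6}$$
The last step uses that both $w_{ij}$ and $\ell_{B_j^{(i)}}(x_i)$ are at least $w_{i,j-1}$.

Let $N_j$ be the number of indices selected at step $j$, and $N_j'$ the number of these that are far. By (6) at step $j+1$, or by the choice of $J$ when $j=J$,
$$\mathbb EN_j=p_j\,\mathbb E\sum_iw_{ij}^2\le p_jm+16d\le17d/\eta,\qquad\mathbb EN_j'\le p_jm=2^{-j}d/\eta.$$

*The trace.* By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{tr}QB_0=\sum_jp_j\,\mathbb E\sum_{\rm near}w_{ij}q_i\le\sum_j\sqrt{4p_jm\,\mathbb EN_j}\le29d/\eta.$$

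*The count.* Given the $U_{ij}$, the procedure depends on $Q$ only through the string of answers, and it makes sense for any answers. Suppose that the answers are drawn independently at random, with "far" having probability $2^{-j-1}$ at step $j$. This defines a probability distribution on complete strings. Let $\mathcal B$ consist of the outputs of the strings whose probability is at least $e^{-Kd}$. Then $|\mathcal B|\le e^{Kd}$, and $\mathcal B$ does not depend on $Q$.

The true string of $Q$ has probability $e^{-\Lambda}$, where
$$\Lambda\le\sum_j\big(2^{-j}N_j+(j+1)N_j'\big).$$
Hence $\mathbb E\Lambda\le38d/\eta$.

Finally, (6) with $j=0$ gives $\mathbb E\sum_{\rm near}w_{i,-1}^2\le8\eta m$, and so $\mathbb E\sum_iw_{i,-1}^2\le9m$. By Markov's inequality, each of the three conditions for $B_0$ to serve $Q$ fails with probability at most $1/8$. The same is true of the condition $\Lambda\le Kd$. ∎

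### A.2 Points Outside the Ellipsoid

Let $\rho\ge1$ be the smallest number such that
$$\operatorname{Rad}_A(\mathcal Q)\le\rho\sqrt{d|A|}\qquad\text{for all }A\subset[n].$$
It is finite. We bound the remaining contribution in terms of $\rho$. Write $g_i(Q)=\psi_i(Q/2)\in[0,1]$.

**Lemma 4.** *Let $\mathcal S\subset\mathcal Q$, let $U\subset[n]$ with $|U|\le u$, and let $\gamma,\beta\in(0,1]$. There is a set $\mathcal N\subset\mathcal S$ with*
$$\log|\mathcal N|\le C\rho^2d\,\gamma^{-3}\log^2\frac e{\gamma\beta}$$
*such that, for each $Q\in\mathcal S$, some $Q'\in\mathcal N$ satisfies $|g_i(Q)-g_i(Q')|\le\gamma$ for all but at most $\beta u$ indices $i\in U$.*

*Proof.* We first recall the halving argument of [2]. Consider a family of partially defined $\{0,1\}$-valued functions on at most $k$ points. A set is shattered if every labelling of it is realized by a member defined on the whole set. Suppose that no set of more than $v$ points is shattered, where $1\le v\le k$.

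For a subfamily $\mathcal G$, let $s(\mathcal G)$ be the number of sets that it shatters. Let $\mathcal G_{i,0}$ and $\mathcal G_{i,1}$ consist of its members with value $0$ and $1$ at $i$. Neither shatters a set containing $i$. If both shatter $A$, then $\mathcal G$ shatters $A\cup\{i\}$. Thus $s(\mathcal G)\ge s(\mathcal G_{i,0})+s(\mathcal G_{i,1})$.

To encode a member, start with the whole family as $\mathcal G$ and scan the points. At each point, guess the label whose subfamily has the larger $s$, with a fixed rule for ties. If the member has the opposite label, correct the guess and replace $\mathcal G$ by the corresponding subfamily.

Each correction at least halves $s(\mathcal G)$, so there are at most $v\log_2(ek/v)$ corrections. Their positions determine the corrected guesses, which extend the member. Counting the possible sets of positions, all members have extensions in a set of at most $\exp(2v\log^2(ek/v))$ total functions.

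Now consider the intervals $[l\gamma/2,(l+1)\gamma/2]\subset[0,1]$ with $l$ an integer. There are at most $2/\gamma$ of them. For each interval, let $Q$ define the partial function equal to $0$ where $g_i(Q)$ is at most the left endpoint, and to $1$ where $g_i(Q)$ is at least the right endpoint. If $A$ is shattered, then $\operatorname{Rad}_A(\mathcal Q)\ge\gamma|A|/4$. Hence $|A|\le v:=16\rho^2d/\gamma^2$.

Suppose that $N$ elements of $\mathcal S$ pairwise differ by more than $\gamma$ on more than $\beta u$ indices of $U$. Draw $k=\lceil v+2\beta^{-1}\log N\rceil$ indices uniformly from $U$. With positive probability, every pair differs by more than $\gamma$ at a drawn index, and so has opposite labels there for one of the intervals. Distinct elements then have distinct lists of extensions, so
$$\log N\le\frac{4v}\gamma\log^2\frac{ek}v.$$
With $y=(\log N)/v$, this gives $y\le4\gamma^{-1}\log^2(2e(1+y/\beta))$. It follows that $y\le C\gamma^{-1}\log^2(e/(\gamma\beta))$. A maximal separated family is the required set $\mathcal N$. ∎

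**Lemma 5.** *Let $|U|\le u$ and $0<s\le u$. Suppose that every $Q\in\mathcal S$ has at most $s$ indices $i\in U$ with $q_i\le2$. Then*
$$\operatorname{Rad}_U(\mathcal S)\le C\rho\sqrt{ds}\,\log(eu/s).$$

*Proof.* For $j\ge1$, put
$$a_j=\frac12+\frac1{2j},\qquad\gamma_j=\frac1{4(j+1)^2}.$$
Let $\mathcal N_j$ be given by Lemma 4 with $\gamma=\gamma_j$ and $\beta=2^{-j}s/u$. For $Q\in\mathcal S$, choose approximations $Q_j\in\mathcal N_j$ and define
$$A_j=\{i\in U:g_i(Q_j)<a_j\},\qquad D_j=A_j\setminus(A_1\cup\dots\cup A_{j-1}).$$

Since $Q_1\in\mathcal S$ and $a_1=1$, we have $|D_1|\le s$. For $j\ge2$ we have $a_j+\gamma_j+\gamma_{j-1}\le a_{j-1}$. Thus every index of $A_j\setminus A_{j-1}$ is exceptional for $Q_j$ or for $Q_{j-1}$. Hence $|D_j|\le3\cdot2^{-j}s$ for all $j$. As $Q$ varies, $D_j$ ranges over a family whose log-cardinality is at most
$$\sum_{l\le j}\log|\mathcal N_l|\le C\rho^2d\,j^9\log^2(eu/s).$$

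Take $J\ge1$ with $2^{-J}s<1$. Then $Q_J$ has no exceptional index. As $1/2+\gamma_J\le a_J$, the set $A_J$ contains every $i\in U$ with $g_i(Q)<1/2$. These are exactly the indices with $\psi_i(Q)\ne1$. Consequently
$$\sum_{i\in U}\varepsilon_i(\psi_i(Q)-1)=\sum_{j\le J}\sum_{i\in D_j}\varepsilon_i(\psi_i(Q)-1).$$

Subtracting $1$ does not change a Rademacher average. For a fixed set $D$, the vectors $(\psi_i(Q)-1)_{i\in D}$ have norm at most $\sqrt{|D|}$ and Rademacher average at most $\rho\sqrt{d|D|}$. By (F2), level $j$ therefore contributes at most $C\rho\sqrt{ds}\,2^{-j/2}j^{9/2}\log(eu/s)$. Summing over $j$ concludes the proof. ∎

*Proof (of Theorem 6).* Let $\eta\le1/64$ and $m\ge d/\eta$. Draw $\mathcal B$ as in Lemma 3, independently of the signs. Let $\mathcal S_B$ be the set of $Q\in\mathcal Q(m)$ served by $B$.

If $\mathcal S_B$ is not empty, then $U=\{i:\ell_B(x_i)>1\}$ has at most $m+64\eta m\le2m$ elements. Apply Lemma 2 on $[n]\setminus U$, and Lemma 5 on $U$ with $u=2m$ and $s=64\eta m$. This gives
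$$\operatorname{Rad}_{[n]}(\mathcal S_B)\le\big(C_\eta+C\rho\sqrt\eta\log(1/\eta)\big)\sqrt{dm},$$
where $C_\eta$ depends only on $\eta$, and $C$ is universal. By (F2), the same bound holds for $\mathcal S'=\{0\}\cup\bigcup_{B\in\mathcal B}\mathcal S_B$, with a larger $C_\eta$.

Each $Q\in\mathcal Q(m)$ belongs to $\mathcal S'$ with probability at least $1/2$, and $0\in\mathcal S'$. So for each fixed sign vector,
$$\sup_{Q\in\mathcal Q(m)}\sum_i\varepsilon_i\psi_i(Q)\le2\,\mathbb E_{\mathcal B}\sup_{Q\in\mathcal S'}\sum_i\varepsilon_i\psi_i(Q).$$
Now fix $\eta$ to be a sufficiently small universal constant. We obtain
$$\operatorname{Rad}_{[n]}(\mathcal Q(m))\le(C_1+\rho/2)\sqrt{dm}\qquad\text{for }m\ge d/\eta, \tag{7}$$
with $C_1$ universal.

The same argument applies to any subfamily $(x_i)_{i\in A}$, whose own constant is at most $\rho$. If $|A|\ge d/\eta$, take $m=|A|$, so that the constraint is void. This gives $\operatorname{Rad}_A(\mathcal Q)\le(C_1+\rho/2)\sqrt{d|A|}$. If $|A|<d/\eta$, then $\operatorname{Rad}_A(\mathcal Q)\le|A|\le\sqrt{d|A|/\eta}$.

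Thus $\rho\le\max\{\eta^{-1/2},\,C_1+\rho/2\}$, and $\rho$ is bounded by a universal constant. Inequality (7) proves the theorem for $m\ge d/\eta$. The range $d\le m<d/\eta$ follows by monotonicity in $m$. ∎

## B Proofs

*Proof (of Theorem 1).* Write $\psi=F/t$. This is the clipped quadratic form of $Q=(I-W)/t\in\mathcal Q$. Let $\chi$ stand for one of $\pm\psi$, $\pm\psi^2$. For fixed points and $\beta\in(0,1]$, put
$$Z=\sup_{Q\in\mathcal Q}\sum_i(\varepsilon_i\chi_i-\beta\psi_i^2).$$

Let $u>0$ and $m_j=2^jC_2(d+u)/\beta^2$ for $j\ge0$, with $C_2$ a large universal constant. By Theorem 6, (F1) and (F2), with probability at least $1-e^{-u-j-1}$,
$$\sup_{Q\in\mathcal Q(m_j)}\sum_i\varepsilon_i\chi_i\le C\sqrt{dm_j}+\sqrt{8m_j(u+j+1)}\le\beta m_j/2.$$
On $\mathcal Q(m_j)\setminus\mathcal Q(m_{j-1})$, the penalty $\beta\sum_i\psi_i^2$ exceeds $\beta m_j/2$. A union bound gives $\beta Z\le C_2(d+u)$ with probability at least $1-e^{-u}$. For $\theta=\beta/(4C_2)$, it follows that $\mathbb Ee^{2\theta Z}\le2e^{d/2}$.

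Now let
$$Y=n\sup_{Q\in\mathcal Q}\big[(P-P_n)\chi-\beta(P+P_n)\psi^2\big].$$
By Jensen's inequality, $\mathbb Ee^{\theta Y}$ can only increase when $P$ is replaced by the empirical measure of an independent sample $(X_i')$. Exchanging $X_i$ and $X_i'$ leaves the penalty unchanged, so we may insert random signs. The resulting supremum is at most the sum of two variables distributed as $Z$ on a random sample. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\theta Y}\le2e^{d/2}$. Hence $Y\le C(d+\xi)/\beta$ with probability at least $1-e^{-\xi}/4$.

Use this with $\chi=\pm\psi$ and $\beta=\alpha/3$, and with $\chi=\pm\psi^2$ and $\beta=1/3$. With probability at least $1-e^{-\xi}$, for all $Q$,
$$|(P-P_n)\psi|\le\frac\alpha3(P+P_n)\psi^2+\frac{C(d+\xi)}{\alpha n},\qquad|(P-P_n)\psi^2|\le\frac13(P+P_n)\psi^2+\frac{C(d+\xi)}n.$$
The second inequality implies $(P+P_n)\psi^2\le3\min\{P\psi^2,P_n\psi^2\}+C(d+\xi)/n$. Insert this into the first and multiply by $t$. ∎

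*Affine subspaces.* The distance from $x$ to $a+V$ is the limit, as $T\to\infty$, of the distance from $(x,T)$ to the span of $(a,T)$ and $V\times\{0\}$. Apply Theorem 6, with $d+1$ in place of $d$, to the points $(x_i,T)$, and pass to the limit on finite subclasses. This proves Theorem 6 for affine subspaces. The proof of Theorem 1 is then unchanged.

*Proof (of Theorem 2).* For $y\in[0,1]$, put $H_j(y)=L(2^j\sqrt{\max(y,1/4)})-L(2^{j-1})$. This function is $2^jL_j$-Lipschitz and vanishes at zero. Moreover,
$$L(\sqrt{f_V})-L(0)=\sum_{j\in\mathbb Z}H_j\big((4^{-j}f_V)\wedge1\big).$$
The $j$-th term belongs to the class $\{H_j\circ\psi(Q):Q\in\mathcal Q\}$, which contains the zero function. We have $\operatorname{Rad}_{[n]}(\mathcal Q)\le C\sqrt{dn}$, by Theorem 6 if $n\ge d$ and trivially otherwise. Symmetrization and (F1) bound the expected uniform deviation of the $j$-th term by $C2^jL_j\sqrt{d/n}$. Summing over $j$ gives the result. ∎

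*Proof (of Theorem 5).* All residuals are at most $1$. Taking $t=1$ in (1) gives $\mathcal R^\delta(\hat V)\ge\mathbb ER(\hat V)-\delta$. Below, the vectors $e_{j,\cdot}$ are orthonormal, and all unassigned mass is placed at $0$.

(i) Choose $\sigma_1,\dots,\sigma_d$ independently and uniformly in $\{1,\dots,2d\}$. Give mass $1/(2n)$ to each $e_{j,\sigma_j}$, so that $R^*=0$. Each of these points is absent from the sample with probability at least $1/2$. In that case $\sigma_j$ is still uniform given the sample, so the conditional mean of $\|\Pi_{\hat V}e_{j,\sigma_j}\|^2$ is at most $1/2$. The average of $\mathbb ER(\hat V)$ over $\sigma$ is therefore at least $d/(8n)>\delta$.

(ii) Let $\eta=d/(48\delta n)\le1/2$ and $p=8\delta/\eta\le1$. For $\sigma\in\{-1,1\}^d$, give mass $p(1\pm\sigma_j\eta)/(2d)$ to $e_{j,\pm}$. Then $R^*=p(1-\eta)/2$. The numbers $w_{j,\pm}=\|\Pi_{\hat V}e_{j,\pm}\|^2$ lie in $[0,1]$ and sum to at most $d$. Hence
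$$R(\hat V)\ge\frac p2-\frac{p\eta}{2d}\sum_j\sigma_j(w_{j,+}-w_{j,-}).$$

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is
$$\frac{np\eta}d\log\frac{1+\eta}{1-\eta}\le\frac{3np\eta^2}d=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\sigma$, this gives $\mathbb E\,\sigma_j(w_{j,+}-w_{j,-})\le1/2$. Thus some $\sigma$ satisfies $\mathbb ER(\hat V)\ge R^*+p\eta/4$. Subtracting $\delta=p\eta/8$ leaves
$$\mathcal R^\delta(\hat V)\ge R^*+p\eta/8\ge(1+\eta/4)R^*.\qquad∎$$
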